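# The Exact Worst-Case Exponent of Fletcher–Reeves-Type Conjugate Gradient Methods with Wolfe–Powell Line Search on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rate criterion is established for unrestarted nonlinear conjugate gradient methods whose parameter is nonnegative and at most a weighted harmonic mean of the Fletcher–Reeves, Dai–Yuan and conjugate descent values. On convex functions with Lipschitz gradient and bounded initial level set, and under stated restrictions on the Wolfe–Powell constants, the error is $O(k^{-\gamma^*})$ with an explicit $\gamma^*$. No larger exponent holds uniformly in the dimension. For the Fletcher–Reeves method with strong Wolfe–Powell constants $\delta<\sigma<1/2$, it is $\gamma^*=\delta(1-2\sigma)/(1+\sigma-\delta(1-2\sigma))$. For the one-sided Wolfe–Powell search, the best exponent valid at all nondegenerate minimizers is also found. There, any positive conjugate descent weight gives linear convergence if the Hessian is Hölder continuous. Finally, the power rate on convex functions is lost if negative parameters are admitted.

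## 1. Introduction

Nonlinear conjugate gradient (CG) methods treat the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{2}$$

where $g_k=\nabla f(x_k)$. The step $\alpha_k>0$ is usually required to satisfy

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{3}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k, \tag{4}$$

with $0<\delta<1/2$, $\delta<\sigma_1<1$ and $\sigma_2\ge0$. The choices $\sigma_2=\sigma_1$ and $\sigma_2=\infty$ give the strong and the weak Wolfe–Powell search. The one-sided choice $\sigma_2=0$ is the modified Wolfe–Powell search used by Zhu, Yan and Peng [1].

With $y_{k-1}=g_k-g_{k-1}$, three classical parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm CD}=\frac{\|g_k\|^2}{-d_{k-1}^Tg_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}$$

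(Fletcher–Reeves [2], 1964; conjugate descent [3], 1987; Dai–Yuan [4], 1999). Their weighted harmonic means

$$\beta_k^{\mu,\omega}=\frac{\|g_k\|^2}{(1-\mu-\omega)\|g_{k-1}\|^2+\mu d_{k-1}^Ty_{k-1}-\omega d_{k-1}^Tg_{k-1}},\qquad \mu,\omega\ge0,\quad \mu+\omega\le1, \tag{5}$$

are the members of the three-parameter family [5] with numerator $\|g_k\|^2$.

Al-Baali [6] proved that $\liminf\|g_k\|=0$ for the FR method when $\sigma_1=\sigma_2<1/2$. Touati-Ahmed and Storey [7] extended this to $0\le\beta_k\le\beta_k^{\rm FR}$, and Gilbert and Nocedal [8] to $|\beta_k|\le\beta_k^{\rm FR}$. Dai and Yuan treated $\beta_k^{\mu,0}$ in [9], and the CD method with $\sigma_2=0$ in [10]. Zhu, Yan and Peng [1] gave $|\beta_k|\le\beta_k^{\rm FR}$ as a general criterion for the modified search. These proofs end with the divergence of a harmonic-type series. Made quantitative on a convex function, that argument gives an error bound of only $O(1/\log k)$.

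Much less is known about rates. Powell showed that unrestarted CG is in general at best linearly convergent [11], and that FR directions can remain almost orthogonal to the gradient [12]. Das Gupta, Freund, Sun and Taylor [13] obtained the first nonasymptotic bound for FR, assuming strong convexity and exact line searches. Stronger guarantees have been obtained by changing the algorithm [14, 15]. We know of no published power rate for the unmodified FR, DY or CD method under (3), (4) on smooth convex functions.

Our aim is to find the rate that a criterion of this kind really guarantees. We consider every method with

$$0\le\beta_k\le\beta_k^{\mu,\omega} \tag{6}$$

in one of two cases, each with its own constant $\Lambda$:

$$\begin{aligned}
&\text{Case I:}&&\omega=0,\quad(1-\mu)(\sigma_1+\sigma_2)<1,&&\Lambda=\frac{1+\sigma_1}{1-(1-\mu)(\sigma_1+\sigma_2)};\\
&\text{Case II:}&&\omega>0,\quad\sigma_2=0,&&\Lambda=1.
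\end{aligned}$$

For $\mu=1$ we allow $\sigma_2=\infty$, with $0\cdot\infty=0$. We prove that the dimension-independent worst-case exponent on smooth convex functions is exactly

$$\gamma^*=\frac{\delta}{\Lambda-\delta}. \tag{7}$$

Thus the line search constants determine the order of convergence. When $\sigma_2=0$, the corresponding exponent at nondegenerate minimizers is $1/(\Lambda-1)$. Table 1 evaluates both for the constants used in the experiments of [1].

**Table 1:** Worst-case exponents of $f(x_k)-f(x^*)$ for $\delta=0.04$, $\sigma_1=0.5$, $\sigma_2=0$.

| Method | $\Lambda$ | Convex functions | Nondegenerate minimizers |
|---|---|---|---|
| FR | $3$ | $1/74$ | $1/2$ |
| DY | $3/2$ | $2/73$ | $2$ |
| CD, or any $\omega>0$ | $1$ | $1/24$ | linear (Hölder Hessian) |

Section 2 proves the criterion. Section 3 treats local rates. Section 4 shows that both exponents are sharp and that the sign condition in (6) is needed. Section 5 concludes.

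## 2. A Criterion for the Convergence Rate of CG Methods

The arguments of this section hold in any real Hilbert space, whose inner product we write as $g^Tp$. A *run* is a sequence satisfying (2)–(4) and (6) in Case I or II. We suppose that $g_k\ne0$, since otherwise the method stops. The *parameters* are $\delta,\sigma_1,\sigma_2,\mu,\omega$.

**Assumption 1.** The function $f$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$ such that $\|x-x^*\|\le R$ whenever $f(x)\le f(x_1)$.

We normalize directions in a way that interpolates between the usual FR and DY analyses [1, 4]:

$$D_k=(1-\mu)\|g_k\|^2-\mu g_k^Td_k,\qquad p_k=\frac{d_k}{D_k},\qquad a_k=\alpha_kD_k,\qquad b_k=\frac1{D_k}.$$

Thus $x_{k+1}=x_k+a_kp_k$. Put

$$t_k=\|p_k\|^2,\qquad r_k=-g_k^Tp_k,\qquad s_k=-g_{k+1}^Tp_k,\qquad \rho_k=\frac{\beta_kD_{k-1}}{D_k},\qquad u_k=\rho_ks_{k-1},$$

with $\rho_1=u_1=0$. Let $\hat u_k=0$ in Case I and $\hat u_k=u_k$ in Case II. Finally, set

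$$r_+=\frac1{1-(1-\mu)\sigma_1},\qquad r_-=\bigl(1-(1-\mu)(\sigma_1+\sigma_2)\bigr)r_+.$$

Note that $0<r_-\le1\le r_+$, and that $r_-=1$ if $\sigma_2=0$.

**Lemma 2.** *Along a run, $D_k$ and the denominator in (5) are positive, $r_-\le r_k\le r_+$, and $-\sigma_2r_+\le u_k\le\sigma_1r_+$. Moreover,*

$$p_k=\rho_kp_{k-1}-b_kg_k,\qquad r_k=1+(1-\mu)u_k,\qquad b_k\|g_k\|^2=r_k-u_k, \tag{8}$$

$$t_k=\rho_k^2t_{k-1}+b_k(r_k+u_k), \tag{9}$$

$$r_k+u_k\le\Lambda r_-+2\hat u_k,\qquad 0\le\rho_{k+1}\le\frac1{1+\omega\hat u_k}. \tag{10}$$

*If $\|g_{k+1}-g_k\|\le L\|x_{k+1}-x_k\|$, then*

$$f(x_k)-f(x_{k+1})\ge\delta r_-a_k\ge\frac{\delta(1-\sigma_1)r_-^2}{Lt_k}. \tag{11}$$

*Proof.* Whenever the quantities are defined, (2) gives the first and third identities in (8). The definition of $D_k$ gives $(1-\mu)b_k\|g_k\|^2+\mu r_k=1$, and hence the second. Squaring the first gives (9).

We have $D_1>0$ and $r_1=1$. Suppose that the bounds hold at $k-1$. By (4), $-\sigma_2r_+\le s_{k-1}\le\sigma_1r_+$. The denominator in (5) equals

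$$D_{k-1}(1-\mu s_{k-1}+\omega\hat u_{k-1}), \tag{12}$$

which is positive because $\mu\sigma_1r_+<1$ and $\hat u_{k-1}\ge0$. Since $D_k=\|g_k\|^2+\mu\beta_kD_{k-1}s_{k-1}$, condition (6) is equivalent to

$$0\le\beta_kD_{k-1}(1+\omega\hat u_{k-1})\le D_k.$$

Hence $D_k>0$, also when $\beta_k=0$, and $\rho_k$ obeys the bound in (10). The bounds on $u_k$ and $r_k$ follow, which completes the induction.

In Case I, $r_k+u_k\le(1+\sigma_1)r_+=\Lambda r_-$. In Case II, $r_k+u_k\le1+2u_k$. Finally, (3) gives $f(x_k)-f(x_{k+1})\ge\delta r_ka_k$, and (4) gives $(1-\sigma_1)r_k\le r_k-s_k\le La_kt_k$. This proves (11). □

By (11), a rate follows from a bound on $t_k$. The classical proofs sum (9). We instead bound $t_k$ in terms of the current error $\Delta_k=f(x_k)-f(x^*)$, by following

$$z_k=(x_k-x^*)^Tp_k.$$

An update of the direction that increases $t_k$ must decrease $z_k$. A step that increases $z_k$ must decrease $f$, by (3). The potential below extends the relation $\Delta_kt_k+z_k/2=0$ of linear CG, which underlies the error estimates of Hestenes and Stiefel [16].

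**Lemma 3.** *Suppose that there are $q,c>0$ such that a run satisfies, for all $k\ge k_1$,*

$$g_k^T(x_k-x^*)\ge q\Delta_k>0,\qquad \Delta_k-\Delta_{k+1}\ge ca_k. \tag{13}$$

*Let $\theta_0=qc/(\Lambda r_-)$.*

*(a) If $k_1=1$, $\|x_k-x^*\|\le R$ and $\theta=\theta_0<1/2$, then $\Delta_kt_k^\theta\le C\Delta_1^{1-2\theta}R^{2\theta}$, where $C$ depends only on $q$, $c$ and the parameters.*

*(b) If $\|x_k-x^*\|\le R\sqrt{\Delta_k}$ for $k\ge k_1$, and $0<\theta<\theta_0\le1$, then $\Delta_kt_k^\theta$ is bounded.*

*Proof.* In (a) let $R(\Delta)=R$ and $K=2c/(1-2\theta)$. In (b) let $R(\Delta)=R\sqrt\Delta$ and $K=0$. In both cases (13) gives

$$\|g_k\|\ge q\Delta_k/R(\Delta_k). \tag{14}$$

A *state* is a triple $S=(\Delta,t,z)$ with $\Delta>0$ and $|z|\le R(\Delta)\sqrt t$. Define

$$\nu(S)=\frac{\Delta\sqrt t}{R(\Delta)},\qquad V(S)=t^{\theta-1}\bigl(\Delta t+cz+KR\sqrt t\bigr).$$

The function $\nu$ increases with $\Delta$ and with $t$. Call $S$ *jammed* if $\nu(S)\ge\nu_0$, where $\nu_0$ is a large constant. We have $|z|/t\le\Delta/\nu$ and

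$$\partial_tV=t^{\theta-1}\Bigl(\theta\Delta-(1-\theta)\frac{cz}{t}-\bigl(\tfrac12-\theta\bigr)\frac{KR}{\sqrt t}\Bigr).$$

For large $\nu_0$, every jammed state therefore satisfies

$$\tfrac12\Delta t^\theta\le V\le2\Delta t^\theta,\qquad 0\le\partial_tV\le\theta_0\Delta t^{\theta-1},\qquad 2t\,\partial_tV+z\,\partial_zV\ge\theta V. \tag{15}$$

The upper bound on $\partial_tV$ uses the choice of $K$ in (a), and $\theta<\theta_0$ in (b).

Let $S_k=(\Delta_k,t_k,z_k)$ and $z_k'=(x_k-x^*)^Tp_{k-1}$. We pass from $S_{k-1}$ to $S_k$ through the states

$$S_k'=(\Delta_k,t_{k-1},z_k'),\qquad S_k''=(\Delta_k,\rho_k^2t_{k-1},\rho_kz_k').$$

Suppose that $k>k_1$ and that $S_k''$ and $S_k$ are jammed. Then $S_k'$ and $S_{k-1}$ are jammed too.

*First move.* Since $z_k'=z_{k-1}+a_{k-1}t_{k-1}$,

$$V(S_k')-V(S_{k-1})=t_{k-1}^\theta(\Delta_k-\Delta_{k-1}+ca_{k-1})\le0.$$

*Second move.* The states $(\Delta_k,\rho^2t_{k-1},\rho z_k')$ with $\rho_k\le\rho\le1$ are jammed. The last inequality of (15) gives $V(S_k'')\le\rho_k^\theta V(S_k')$.

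*Third move.* For fixed $\Delta$ the jammed states form a convex set. On the segment from $S_k''$ to $S_k$, the variable $t$ changes by $b_k(r_k+u_k)$ and $z$ changes by $-b_kg_k^T(x_k-x^*)$. By (10), (13) and (15), the derivative of $V$ along this segment is at most

$$b_k\Delta_kt^{\theta-1}\bigl(\theta_0(\Lambda r_-+2\hat u_k)-qc\bigr)\le4\hat u_k\frac{b_k}{t}V.$$

In Case I the right side is zero. In Case II, (8) gives $b_k\le\|g_k\|^{-2}$, so $b_k/t\le(q\nu_0)^{-2}$ by (14). Since $\hat u_k$ is bounded, a large $\nu_0$ gives $V(S_k)\le(1+\omega\hat u_k)^\theta V(S_k'')$ in both cases.

Together with (10), the three moves yield

$$\frac{V(S_k)}{(1+\omega\hat u_k)^\theta}\le\frac{V(S_{k-1})}{(1+\omega\hat u_{k-1})^\theta}. \tag{16}$$

To finish, write

$$\Delta t^\theta=\Delta^{1-2\theta}R(\Delta)^{2\theta}\nu^{2\theta}, \tag{17}$$

and note that $\Delta^{1-2\theta}R(\Delta)^{2\theta}$ is nondecreasing in $\Delta$. If $S_k$ is not jammed, (17) gives the claim.

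Otherwise let $j\le k$ be the largest index such that $j=k_1$ or $S_j''$ is not jammed. By descending induction, $S_j,\dots,S_k$ are jammed. So (15) and (16) give $\Delta_kt_k^\theta\le C\Delta_jt_j^\theta$. If $S_j''$ is not jammed, or if $j=1$, then

$$t_j-\rho_j^2t_{j-1}=\frac{r_j^2-u_j^2}{\|g_j\|^2}$$

and (14) give $\nu(S_j)\le\nu_0+r_+/q$, and we apply (17) to $S_j$. The remaining possibility is $j=k_1$ in (b), where $\Delta_jt_j^\theta$ is a fixed number. □

**Theorem 4.** *Under Assumption 1, every run satisfies*

$$f(x_k)-f(x^*)\le CLR^2k^{-\gamma^*},\qquad k\ge1,$$

*where $\gamma^*$ is given by (7) and $C$ depends only on the parameters.*

*Proof.* Convexity and (11) give (13) with $q=1$ and $c=\delta r_-$. Hence $\theta=\delta/\Lambda<1/2$. Put $\epsilon_k=\Delta_k/(LR^2)$, so that $\epsilon_1\le1/2$. Lemma 3(a) gives $L^2R^2t_k\le C\epsilon_k^{-1/\theta}$. Since $1/\theta=1+1/\gamma^*$, (11) gives

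$$\epsilon_k-\epsilon_{k+1}\ge c'\epsilon_k^{1+1/\gamma^*}$$

with $c'>0$. By convexity of $\epsilon\mapsto\epsilon^{-1/\gamma^*}$, we get $\epsilon_{k+1}^{-1/\gamma^*}-\epsilon_k^{-1/\gamma^*}\ge c'/\gamma^*$. Summation proves the theorem. □

Thus $O(\epsilon^{-(\Lambda/\delta-1)})$ iterations reduce the error to $\epsilon LR^2$, without restarts. For example, the DY method with the weak Wolfe–Powell search has $\gamma^*=\delta/(1+\sigma_1-\delta)$.

## 3. The Local Rate under the Modified Line Search

Global convexity is not needed in this section.

**Theorem 5.** *Let $\sigma_2=0$. Suppose that a run converges to $x^*$, that $f$ is $C^2$ near $x^*$, that $\nabla f(x^*)=0$, and that $\nabla^2f(x^*)$ is positive definite.*

*(a) $\Delta_k=O(k^{-\gamma})$ for every $\gamma<1/(\Lambda-1)$, where $1/0=\infty$.*

*(b) In Case II, if the Hessian is Hölder continuous at $x^*$, then $\limsup\Delta_{k+1}/\Delta_k<1$.*

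*Proof.* For large $k$ we have $\Delta_k\asymp\|x_k-x^*\|^2\asymp\|g_k\|^2$ and $a_kt_k\asymp r_k-s_k\asymp1$. Let $\eta_k\to0$ be the oscillation of the Hessian on the smallest ball about $x^*$ that contains $x_k$ and $x_{k+1}$. Taylor's formula and the trapezoidal rule give

$$g_k^T(x_k-x^*)=(2+O(\eta_k))\Delta_k,\qquad \Delta_k-\Delta_{k+1}=\Bigl(\frac{r_k+s_k}2+O(\eta_k)\Bigr)a_k. \tag{18}$$

Since $\sigma_2=0$, we have $r_k\ge1$ and $s_k\ge0$. So (13) eventually holds with any $q<2$ and $c<1/2$. Lemma 3(b) gives $t_k=O(\Delta_k^{-1/\theta})$ for every $0<\theta<1/\Lambda$. As in Theorem 4, $\Delta_k=O(k^{-\theta/(1-\theta)})$. This proves (a).

In (b), part (a) and Hölder continuity give $\sum\eta_k<\infty$. Use the states of Lemma 3(b) with the potential $V=\Delta t+z/2$, and suppose that $S_k''$ and $S_k$ are jammed. By (18), the first move increases $V$ by at most $C\eta_{k-1}$. The second gives $V(S_k'')\le\rho_kV(S_k')$. The third changes $V$ by

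$$b_k\bigl((r_k+u_k)\Delta_k-\tfrac12g_k^T(x_k-x^*)\bigr)\le C(u_k+\eta_k),$$

because $b_k\Delta_k=O(1)$. For large $\nu_0$ we have $C\le\omega V(S_k'')$. Therefore

$$\frac{V(S_k)}{1+\omega u_k}\le\frac{V(S_{k-1})}{1+\omega u_{k-1}}+C(\eta_{k-1}+\eta_k).$$

The errors are summable, so the last part of the proof of Lemma 3 shows that $\Delta_kt_k$ is bounded. Now (11) proves (b). □

## 4. Worst-Case Examples

### 4.1. Convex Functions

We prescribe the iterates and then interpolate, as in performance estimation [13, 17]. The following result is due to [17] for finite families; see [18] for the form stated here.

**Lemma 6** (see [17, 18]). *Let $(x_i,g_i,f_i)$ be any family in $H\times H\times\mathbb R$, where $H$ is a Hilbert space. Suppose that*

$$B_{ij}:=f_i-f_j-g_j^T(x_i-x_j)\ge\frac1{2L}\|g_i-g_j\|^2\quad\text{for all }i,j. \tag{19}$$

*Then some convex $f$ with $L$-Lipschitz gradient has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

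**Theorem 7.** *Consider Case I or II, and let $\gamma>\gamma^*$. There exist a function on $L^2(\mathbb R)$ satisfying Assumption 1, a run with $\beta_k=\beta_k^{\mu,\omega}$, and $c>0$ such that*

$$f(x_k)-f(x^*)\ge cLR^2k^{-\gamma}\quad\text{for all }k.$$

*For each $N$, the first $N$ iterates can be reproduced in dimension at most $N+1$, with the same $c$, $L$ and $R$.*

*Proof.* Most steps will be short and will undershoot as much as possible. One step in each period will be long and will satisfy (3) with equality. The direction will keep turning into new dimensions, which makes convex interpolation possible.

*Step 1: periodic scalars.* If $\mu=1$ we may take $\sigma_2=0$, since this does not change $\Lambda$. Fix an integer $T\ge3$. In Case I let $\tau_k=0$ if $T$ divides $k$, let $\tau_k=-\sigma_2$ if $T$ divides $k+1$, and let $\tau_k=\sigma_1$ otherwise. In Case II let $\tau_k=0$ for all $k$. Starting from $s_0=0$, define

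$$r_k=1+(1-\mu)s_{k-1},\quad s_k=\tau_kr_k,\quad m_k=r_k-s_{k-1},\quad w_k=r_k+s_{k-1}.$$

These sequences have period $T$, with $r_-\le r_k\le r_+$ and $m_k=1-\mu s_{k-1}>0$. A bar denotes the mean over a period.

Let $c_k=\delta r_k$ if $T$ divides $k$, and $c_k=(1+\sigma_1)r_k/2$ otherwise. Then

$$c_k\ge\delta r_k,\qquad \varepsilon:=\min_k\min\{r_k-c_k,\ c_k-s_k\}>0.$$

Let $A_k>0$ be proportional to $T^2$ if $T$ divides $k$, and to $1$ otherwise, normalized by $\overline A=\overline m$. As $T\to\infty$,

$$r_T\to r_-,\qquad \overline{Ac}/\overline A\to\delta r_-,\qquad \overline{mw}/\overline m\to\Lambda r_-.$$

Since $\gamma/(1+\gamma)>\delta/\Lambda$, we can fix $T$ so that

$$0<\Theta:=\frac{(1+\gamma)\,\overline{Ac}}{\gamma\,\overline{mw}}<1. \tag{20}$$

Two large numbers $M$ and $k_0$ remain to be chosen. Constants in $O(\cdot)$ and $\asymp$ are independent of both, while those in $O_M(\cdot)$ may depend on $M$. By $o(1)$ we mean a quantity that becomes arbitrarily small, uniformly in all indices, when first $M$ and then $k_0$ is taken large.

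*Step 2: a curve of directions.* Take an even, smooth, log-concave function $\psi\ge0$ supported in $[-\ell,\ell]$, with $\|\psi\|=\|\psi'\|=1$. A suitably scaled standard bump function will do. Let

$$\psi_\phi=\psi(\cdot-\phi),\qquad \dot\psi_\phi=\partial_\phi\psi_\phi,\qquad \Gamma(\phi)=\psi_0^T\psi_\phi.$$

The convolution $\Gamma$ is even and log-concave. It vanishes for $|\phi|\ge2\ell$, and $\Gamma(\phi)<\Gamma(0)=1$ for $\phi\ne0$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $M\ge2\ell$ and $\phi\ge0$, put

$$E(\phi)=\psi_\phi-\frac{\chi(\phi/M)}M\int_\phi^{\phi+M}\psi_\lambda\,d\lambda,\qquad e(\phi)=\frac{E(\phi)}{\|E(\phi)\|}.$$

The small negative term will keep the iterates bounded. The functions $E,E',E''$ are $O(1)$ in $L^1\cap L^\infty$. Also, $E-\psi_\phi=o(1)$ in $L^2$ and $E'-\dot\psi_\phi=o(1)$ in $L^1\cap L^2$. In particular $E^TE'=o(1)$. Hence $e,e',e''$ are $O(1)$ in $L^1\cap L^2$, and

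$$e'(\phi)=\dot\psi_\phi+o(1)\ \text{ in }L^1\cap L^2,\qquad e(0)^Te(\phi)=\Gamma(\phi). \tag{21}$$

The last identity holds because $e(\phi)=\psi_\phi$ for $\phi\le M$, while both sides vanish for $\phi>M$.

Integrating pointwise, we obtain

$$\Xi(\phi):=\int_\phi^\infty E(\lambda)\,d\lambda=\int_\phi^\infty W_\phi(\lambda)\psi_\lambda\,d\lambda,\qquad W_\phi(\lambda)=1-\frac1M\int_{\max(\phi,\lambda-M)}^{\lambda}\chi(v/M)\,dv.$$

The weight $W_\phi$ takes values in $[0,1]$ and is $1/M$-Lipschitz. It equals $1$ at $\phi$ and vanishes beyond $\phi+3M$. So $\Xi(\phi)$ is $O(1)$ in $L^\infty$ and is supported in $[\phi-\ell,\phi+3M+\ell]$. Since $\dot\psi_{\phi'}^T\psi_\lambda=-\Gamma'(\lambda-\phi')$, integration by parts gives

$$\dot\psi_{\phi'}^T\,\Xi(\phi)=\Gamma(\phi-\phi')+O(1/M). \tag{22}$$

*Step 3: directions and gradients.* For $k\ge2$ define

$$G_k=(k+k_0)^{-\gamma/2},\qquad t_k=t_{k-1}+\frac{m_kw_k}{G_k^2},\qquad h_k=\frac1{G_k\sqrt{t_k}},$$

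starting from $t_1=\overline{mw}\,(1+k_0)^{1+\gamma}/(1+\gamma)$. By periodicity,

$$t_k=(1+o(1))\frac{\overline{mw}}{1+\gamma}(k+k_0)^{1+\gamma},\qquad h_k\asymp(k+k_0)^{-1/2}. \tag{23}$$

In one step, each of $G_k,t_k,h_k$ changes by a factor $1+O(h_k^2)$.

Let $p_k=\sqrt{t_k}\,e(\phi_k)$. Here $\phi_1=0$, and $\phi_k>\phi_{k-1}$ is the first value for which $\|p_k-p_{k-1}\|=m_k/G_k$. This equation prescribes a chord $\|e(\phi_k)-e(\phi_{k-1})\|$ of length $m_kh_k(1+O(h_k^2))$. So it has a solution, and

$$\phi_k-\phi_{k-1}=\frac{m_kh_k}{\|e'(\phi_k)\|}\bigl(1+O(h_k)\bigr). \tag{24}$$

Put $g_1=-p_1/t_1$, and $g_k=G_k^2(p_{k-1}-p_k)/m_k$ for $k\ge2$. Then $\|g_k\|=G_k$ for $k\ge2$. Polarization gives the exact relations

$$-g_k^Tp_k=\frac{w_k+m_k}2=r_k,\qquad -g_k^Tp_{k-1}=\frac{w_k-m_k}2=s_{k-1}, \tag{25}$$

and also $-g_1^Tp_1=1=r_1$. Taylor's formula gives, in $L^1\cap L^2$,

$$\frac{g_k}{G_k}=-\frac{e'(\phi_k)}{\|e'(\phi_k)\|}+O(h_k),\qquad k\ge2. \tag{26}$$

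*Step 4: points and values.* For $k\ge2$ put

$$a_k=\frac{A_k\|E(\phi_k)\|}{t_k\|e'(\phi_k)\|}=(1+o(1))\frac{A_k}{t_k},\qquad x_k=-\sum_{l\ge k}a_lp_l,\qquad f_k=\sum_{l\ge k}a_lc_l.$$

The series for $x_k$ is understood pointwise. At a point $v\in\mathbb R$, only the finitely many $l$ with $\phi_l\in[v-M-\ell,v+\ell]$ contribute.

We have $a_lp_l=A_lh_lG_lE(\phi_l)/\|e'(\phi_l)\|$. By (24) and $\overline A=\overline m$,

$$\sum_{l=k}^{k+T-1}a_lp_l=G_k\int_{\phi_k}^{\phi_{k+T}}E(\lambda)\,d\lambda+O(G_kh_k^2)\quad\text{in }L^\infty.$$

Given $v$, let $l\ge k$ be the first index with $\phi_l\ge v-M-\ell$. Only $O_M(1/h_l)$ blocks contribute to $x_k(v)$, and $G$ varies over them by a factor $1+O_M(h_l)$. Hence

$$x_k(v)=-G_l\bigl(\Xi(\phi_k)(v)+O_M(h_l)\bigr).$$

Here $G_l\le G_k$, and $G_l=(1+o(1))G_k$ on the support of $\Xi(\phi_k)$. Moreover, $h_l=O(1/(1+\phi_l))$ by (23) and (24), and $x_k(v)=0$ for $v<-\ell$. The error term is thus at most $O_M(G_k/(1+|v|))$, which is square integrable. Consequently

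$$\|x_k\|=O_M(G_k),\qquad x_k/G_k=-\Xi(\phi_k)+o(1)\ \text{ in }L^\infty.$$

We pair this $L^\infty$ estimate with the $L^1$ estimates in (21) and (26), and use (22). For $f_k$ we use (20) and (23). The result is, for $i,j\ge2$,

$$g_j^Tx_i=G_iG_j\bigl(\Gamma(\phi_i-\phi_j)+o(1)\bigr),\qquad f_i=(\Theta+o(1))G_i^2. \tag{27}$$

We add the triple $(x_*,g_*,f_*)=(0,0,0)$ and verify (19) for some finite $L$.

*Step 5: nearby pairs.* Let $i,j\ge2$ and $|\phi_i-\phi_j|\le\phi^*\le1$. By (24) and (26),

$$\|g_i-g_j\|=O(|i-j|h_jG_j)=O\bigl(|i-j|/\sqrt{t_j}\bigr), \tag{28}$$

and this is $O(\phi^*G_j)$. Therefore $g_j^T(p_{i-1}-p_i)=m_ig_j^Tg_i/G_i^2=m_i+O(\phi^*)$. Fix $\phi^*>0$, independently of $M$ and $k_0$, so that this error is at most $\varepsilon$.

For fixed $j$ let $X_l=-g_j^Tp_l-c_l$. By (25), $X_j\ge\varepsilon$ and $X_{j-1}\le-\varepsilon$. For $l\ge2$ with $|\phi_l-\phi_j|\le\phi^*$,

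$$X_l-X_{l-1}\ge(r_l-c_l)+(c_{l-1}-s_{l-1})-\varepsilon\ge\varepsilon. \tag{29}$$

Now $B_{ij}=\sum_{l=j}^{i-1}a_lX_l$ if $i>j$, and $B_{ij}=-\sum_{l=i}^{j-1}a_lX_l$ if $i<j$. Since $a_l\asymp1/t_j$ in these sums, $B_{ij}$ is at least a positive constant times $(i-j)^2/t_j$. With (28), this gives (19).

*Step 6: distant pairs.* If $i,j\ge2$ and $|\phi_i-\phi_j|>\phi^*$, then (27) gives

$$B_{ij}=\Theta G_i^2+(1-\Theta)G_j^2-\Gamma(\phi_i-\phi_j)G_iG_j+o(1)(G_i^2+G_j^2).$$

When $|\phi_i-\phi_j|\le2\ell$, we have $G_i=(1+o(1))G_j$ and $\Gamma(\phi_i-\phi_j)\le\Gamma(\phi^*)<1$. Otherwise the $\Gamma$ term vanishes. In both situations (20) shows that $B_{ij}$ is at least a positive constant times $G_i^2+G_j^2$, which gives (19). The same formula covers the index $*$, with $G_*=0$.

*Step 7: the first step.* We claim that $c_1+g_j^Tp_1\ge\min\{\varepsilon,c_1\}$ for every $j\ne1$. This is clear for $j=*$. If $\phi_j\le\phi^*$, it follows from (29), which gives $X_1\le-\varepsilon$.

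If $\phi_j>\phi^*$, then $\phi_{j-1}\ge\phi^*/2$. By (21), $g_j^Tp_1$ has the sign of

$$\sqrt{t_{j-1}}\,\Gamma(\phi_{j-1})-\sqrt{t_j}\,\Gamma(\phi_j).$$

Log-concavity gives $\Gamma(\phi_j)\le\exp(-c'h_j)\Gamma(\phi_{j-1})$ with a fixed $c'>0$, whereas $t_j/t_{j-1}=1+O(h_j^2)$. So $g_j^Tp_1\ge0$ for large $k_0$, and the claim holds.

Now fix $M$ and $k_0$, and put $x_1=x_2-a_1p_1$ and $f_1=f_2+a_1c_1$. For $j\ne1$,

$$B_{1j}=B_{2j}+a_1(c_1+g_j^Tp_1),\qquad B_{j1}=a_1(1-c_1)+f_j-f_2-g_1^T(x_j-x_2).$$

Both tend to infinity with $a_1$, uniformly in $j$. The gradients are bounded, so (19) holds for all pairs once $a_1$ is large.

*Step 8: the function and the run.* Lemma 6 gives a smooth convex function with minimum value $0$ at $x^*=0$. Add the squared distance to a ball containing $0$ and all $x_k$. This preserves the data and ensures Assumption 1.

Put $d_k=\|g_k\|^2p_k/m_k$. Then $d_1=-g_1$, and (25) gives $D_k=\|g_k\|^2/m_k$. Hence (2) holds with $\alpha_k=a_k/D_k$ and $\beta_k=\|g_k\|^2/(D_{k-1}m_k)$. By (12), this is $\beta_k^{\mu,\omega}$. Conditions (3) and (4) follow from $c_k\ge\delta r_k$ and $s_k=\tau_kr_k$. The lower bound is (27).

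For the last assertion, restrict $f$ to the span of $x_1,g_1,\dots,g_N$. □

Theorems 4 and 7 determine the exponent for the methods (5), and hence for the class (6). Individual methods in the class may be faster. Letting $\sigma_2\uparrow1/2$ in Theorem 7 also shows that FR has no dimension-independent power rate when $\sigma_1=\sigma_2=1/2$.

### 4.2. Nondegenerate Minimizers

**Theorem 8.** *Consider Case I with $\sigma_2=0$, and let $\gamma>1/(\Lambda-1)$. There is a $C^\infty$ function on $\mathbb R^2$, equal to a positive definite quadratic form outside a small ball about $x_1$, and a run with $\beta_k=\beta_k^{\mu,0}$, such that $x_k\to0$ and $f(x_k)-f(0)\ge k^{-\gamma}$ for all large $k$.*

*Proof.* Start with $f(\xi,\zeta)=(\xi^2+\kappa\zeta^2)/2$, where $\kappa>1$. Take $x_1=(-1,1)$ and $x_2=(0,1)$. Modify $f$ in a small ball about $x_1$, disjoint from the ellipse $\xi^2+\kappa\zeta^2\le\kappa$, so that $f(x_1)$ is unchanged and $g_1=(-1/P,0)$. For large $P$ the step to $x_2$ satisfies (3) and (4), with $s_1=0$ and $t_1=P^2$. All later steps will stay in the ellipse.

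Write $p_k=\sqrt{t_k}(\cos\phi_k,\sin\phi_k)$ and $Q(\phi)=\cos^2\phi+\kappa\sin^2\phi$. Choose the step with $s_k=\sigma_1r_k$ if $Q(\phi_k)\ge\sqrt\kappa$, and with $s_k=0$ otherwise. On a quadratic these steps satisfy (3) and (4). Put

$$F_k=2f(x_k),\qquad J_k=F_kt_k,\qquad m_{k+1}=r_{k+1}-s_k\asymp1.$$

For $k\ge2$ we have $\rho_k=1$ and

$$F_k-F_{k+1}=\frac{r_k^2-s_k^2}{t_kQ(\phi_k)},\qquad t_{k+1}-t_k=\frac{r_{k+1}^2-s_k^2}{\|g_{k+1}\|^2}. \tag{30}$$

In the following estimates $\kappa$ is fixed and $o(1)$ refers to $J_k\to\infty$. Since $\|g_k\|\|p_k\|\asymp\sqrt{J_k}$, the angles that $g_k$ and $g_{k+1}$ make with $p_k$ are $\pi/2+o(1)$. Hence

$$F_{k+1}/\|g_{k+1}\|^2=(1+o(1))Q(\phi_k)/\kappa.$$

Also $\|g_{k+1}-g_k\|=o(\|g_k\|)$ and $\det(g_{k+1},p_{k+1})=\det(g_{k+1},p_k)$. So $p_k$ always rotates in the same sense, and (8) gives

$$|\phi_{k+1}-\phi_k|=(1+o(1))\,m_{k+1}\sqrt{\frac{Q(\phi_k)}{\kappa J_k}}. \tag{31}$$

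A full turn that starts with $J_k=J$ therefore takes $\asymp\sqrt J$ steps. During it, $F_k$ and $t_k$ change by factors $1+O(J^{-1/2})$.

Let $w(\phi)=\Lambda$ where $Q(\phi)\ge\sqrt\kappa$, and $w(\phi)=1$ elsewhere. The step rule switches a bounded number of times in a turn. Between switches, $r_k$ approaches $r_+$ or $1$ geometrically. So both numerators in (30) equal $m_{k+1}w(\phi_k)$, up to errors whose absolute sum over the turn is $O(1)$.

By (31), the relative changes in (30) now form Riemann sums. In one turn $\log F_k$ falls by $(I_1+o(1))J^{-1/2}$ and $\log t_k$ rises by $(I_2+o(1))J^{-1/2}$, where

$$I_1=\sqrt\kappa\int_0^{2\pi}wQ^{-3/2}\,d\phi,\qquad I_2=\frac1{\sqrt\kappa}\int_0^{2\pi}wQ^{1/2}\,d\phi.$$

As $\kappa\to\infty$, rescaling near $\phi=0$ and $\phi=\pi$ gives $I_1\to2\int_{\mathbb R}(1+v^2)^{-3/2}dv=4$. Dominated convergence gives $I_2\to4\Lambda$. Fix $\kappa$ with $I_2>I_1$ and $I_1/(I_2-I_1)<\gamma$, and then take $P$ large.

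Each turn increases $\sqrt J$ by $(I_2-I_1)/2+o(1)$, so the estimates persist. After $n$ turns, $\sqrt J\sim(I_2-I_1)n/2$ and $k\asymp n^2$. Summing the decreases of $\log F_k$ gives $F_k=k^{-I_1/(I_2-I_1)+o(1)}$. □

Thus, under the modified search, a method (5) converges linearly along every run that tends to a nondegenerate minimizer of a smooth function if and only if $\omega>0$.

### 4.3. Negative Parameters

The criterion $|\beta_k|\le\beta_k^{\rm FR}$ of [1, 8] is symmetric in the sign of $\beta_k$. The rate is not.

**Theorem 9.** *There is $c>0$ with the following property. For every $N\ge2$, some function on $\mathbb R^2$ satisfying Assumption 1 admits iterates $x_1,\dots,x_N$ with $\beta_k=-\beta_k^{\rm FR}$ and exact steps satisfying (3) and (4), such that*

$$f(x_N)-f(x^*)\ge cLR^2/\log N.$$

*Proof.* First take $f(\xi,\zeta)=-\xi+\zeta^2/2$ and $x_1=(0,\zeta_1)$. Write $p_k=d_k/\|g_k\|^2=(P_k,v_k)$ and $t_k=\|p_k\|^2$. If $v_k\ne0$, the exact step has $a_k=1/v_k^2$ and $\zeta_{k+1}=P_k/v_k$, and it satisfies (3) and (4). From $p_{k+1}=-p_k-g_{k+1}/\|g_{k+1}\|^2$ we get

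$$P_{k+1}+P_k=t_{k+1}-t_k=1-P_k^2/t_k.$$

Here $P_1=t_1=1/(1+\zeta_1^2)$, so $t_2=1$ and $P_2=1-2t_1$.

Regard the recursion for $k\ge2$ as a function of $t_1\in[0,1/2]$. Suppose that on a closed interval $P_2,\dots,P_k$ lie in $[0,1]$, and $P_k$ takes both values $0$ and $1$. Then $t_k\ge1$ there. So $P_{k+1}$ is continuous, and it takes the value $1$ and a negative value. It therefore ranges exactly over $[0,1]$ on a closed subinterval.

These nested intervals give a value of $t_1$ with $P_k\in[0,1]$ for all $k\ge2$. This value is positive, because $t_1=0$ gives $P_3=-1$. For it,

$$P_k^2/t_k\le\min\{P_k,1-P_k\}\le1/2\qquad(k\ge2).$$

Hence $t_k\ge k/2$, $v_k^2\ge k/4$ and $0\le\xi_{k+1}-\xi_k\le4/k$. Thus $\xi_k\le C\log N$ for $k\le N$.

Put $\xi_0=2C\log N+2$. Replace $-\xi$ by $H(\xi-\xi_0)$, where $H(v)=v^2/2$ for $|v|\le1$ and $H(v)=|v|-1/2$ otherwise. The first $N$ iterates are unchanged. Assumption 1 holds with $L=1$ and $R=O(\xi_0)$, while $\Delta_N\ge\xi_0/2$. □

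## 5. Conclusion

In Cases I and II, the bound $0\le\beta_k\le\beta_k^{\mu,\omega}$ gives polynomial complexity on smooth convex functions, with the exact dimension-independent exponent $\delta/(\Lambda-\delta)$. Two choices that do not affect the classical convergence statement turn out to decide the rate. Nonnegativity of $\beta_k$ separates a power rate from a logarithmic one. Under the modified line search, a positive conjugate descent weight separates local linear convergence from a power law.

The lower bounds choose among all steps allowed by (3) and (4), so a particular line search routine may do better. The convex exponent in a fixed dimension, and formulae with a Polak–Ribière numerator that violate (6), are not settled here.
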